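# When Does Program Verification via HFL Need Excluded Middle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobayashi, Tsukada and Watanabe translate verification problems for higher-order programs into the higher-order fixpoint logic HFL, and propose to prove the resulting formulas in Coq. Their translations are justified by a two-valued semantics, whereas the propositions of Coq are intuitionistic. We determine what is lost, taking higher-order arithmetic as the ambient logic. Nothing is lost for conjunctive formulas, in which every disjunction is guarded by an arithmetic test: every classical proof, even from arbitrary HFL hypotheses, can be made intuitionistic. This holds at all type orders and alternation depths, and covers the formulas generated for termination, trace properties and linear-time temporal properties. An arbitrary HFL formula is intuitionistically provable if and only if some explicit program can be proved classically to win its evaluation game. For non-termination, classical logic does prove more, and the gap is exactly the lesser limited principle of omniscience.

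## 1 Introduction

A formula of higher-order fixpoint logic (HFL) can be read in two ways: as an element of a two-element lattice, or as a proposition of a proof assistant. Kobayashi, Tsukada and Watanabe [10] use the first reading to prove that their reductions from program verification to HFL are sound and complete. They use the second to discharge the formulas, representing truth values by the Coq type `Prop` [10, Appendix G]. But Coq does not prove that `Prop` is two-valued. This raises a question that seems not to have been studied. *If such a formula has a classical proof, does it have an intuitionistic one?*

For example, let $H(x,y)$ say that Turing machine $x$ halts at exactly step $y$, and consider the program $g\,0$, where

$$g\,y=\mathbf{if}\ H(x,y)\ \mathbf{then}\ (\mathbf{event}\ \mathtt b;\ g\,(y+1))\ \mathbf{else}\ (\mathbf{event}\ \mathtt a;\ g\,(y+1)).$$

It raises $\mathtt b$ only finitely often. The obvious formalization, $\forall x\,\exists z\,\forall y>z.\ \neg H(x,y)$, has no intuitionistic proof, since a proof would give a computable bound on halting times. The method of [10] expresses the property instead as $g_a\,0$, where

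$$g_b\,y=_\mu\psi;\qquad g_a\,y=_\nu\psi;\qquad \psi=(H(x,y)\Rightarrow g_b(y+1))\wedge(\neg H(x,y)\Rightarrow g_a(y+1)).$$

This formula does have an intuitionistic proof. One follows the run by co-induction and, if $\mathtt b$ occurs, unfolds $g_b$ once and starts a second co-induction.

We show that this is a general phenomenon, and we find its limits. Our results concern intuitionistic and classical higher-order arithmetic.

1. If a *conjunctive* formula follows classically from any HFL formulas, it follows from them intuitionistically (Theorem 3).
2. An arbitrary HFL formula is intuitionistically provable exactly when, for some program $e$, classical logic proves that $e$ wins its evaluation game (Theorem 4).
3. Formulas with only least fixpoints never need excluded middle. Formulas with only greatest fixpoints, such as those for non-termination, need at most the lesser limited principle of omniscience (LLPO), and no weaker scheme suffices (Theorem 5).

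For the reductions of [10], the additional axioms needed to reproduce every classical proof are as follows.

| Property | Its formula | The dual formula |
|---|---|---|
| may-reachability | none | none |
| must-reachability | none | exactly LLPO |
| trace properties | none | none |
| call-sequence analysis (temporal properties) | none | at least LLPO |

The closest earlier result is Berardi's theorem [1] that classical and intuitionistic provability coincide for inductive well-foundedness statements and implications between them. Such statements are particular conjunctive formulas. The formulas of [10] nest least and greatest fixpoints at higher types, and their correctness proof uses ordinals and memoryless strategies. Our first step replaces its completeness half by a short intuitionistic argument.

Section 2 fixes the logics and Section 3 gives examples. Section 4 introduces the evaluation game. Sections 5, 6 and 7 present the three results. Section 8 discusses related work and Section 9 concludes. The longer proofs are in the appendices.

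## 2 HFL in Higher-Order Arithmetic

### 2.1 The Ambient Logics

As in [10, Appendix G], we use natural numbers; integers can be coded. The types are

$$\tau::=\bullet\mid\sigma\to\tau,\qquad \sigma::=\tau\mid\mathtt{nat}.$$

Terms of type $\mathtt{nat}$ are built from variables and primitive recursive function symbols. An *atom* is a primitive recursive predicate applied to such terms; $\mathbf{true}$ and $\mathbf{false}$ count as atoms. The other terms are built from atoms and variables by abstraction, application, $\wedge,\vee,\to$, and quantification over any type. Propositions are the terms of type $\bullet$.

The theory HAH is intuitionistic natural deduction modulo $\beta$-conversion, with equality on $\mathtt{nat}$, the usual quantifier-free arithmetic axioms, and induction. It has no choice or extensionality axioms. Reading $\bullet$ as `Prop` makes it a fragment of axiom-free Coq. The theory PAH adds excluded middle. We write $\vdash_i$ and $\vdash_c$ for derivability in HAH and PAH. Free variables of type $\mathtt{nat}$, called *parameters*, are allowed throughout.

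For a relation $R$ on numbers, put

$$\mathrm{Acc}_R(x)\ :=\ \forall X.\ \big(\forall y.\,(\forall z.\,R(z,y)\to X\,z)\to X\,y\big)\to X\,x,\qquad \mathrm{WF}(R):=\forall x.\,\mathrm{Acc}_R(x).$$

"Well-founded" always has this inductive meaning. A *well-foundedness statement* is a proposition equivalent in HAH to $\mathrm{WF}(R)$ for a primitive recursive $R$.

**Lemma 1.** *The following are well-foundedness statements: $\mathrm{WF}(R)$ for a $\Sigma^0_1$ relation $R$; every $\Pi^0_2$ formula; every finite conjunction of well-foundedness statements.*

*Proof.* If $R(x,y)$ is $\exists m.\,p(x,y,m)$, put $(x,m)$ below $(y,m')$ when $p(x,y,m)$. For $\forall x\exists m.\,p(x,m)$, put $(x,m+1)$ below $(x,m)$ when $p(x,j)$ fails for all $j\le m$. For conjunctions take disjoint unions. Each implication is a direct induction. ∎

### 2.2 Fixpoints and HES

We use the ordering of [10, Appendix G]. It is equality at $\mathtt{nat}$ and implication at $\bullet$, and at function types

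$$x\le y\ :=\ \forall z\,w.\ z\le z\to w\le w\to z\le w\to x\,z\le y\,w .$$

Call $x$ *monotone* if $x\le x$. By induction on types, HAH proves that $\le$ is transitive, and that on monotone elements it is pointwise comparison at monotone arguments. It also proves that pointwise meets and joins of monotone elements are monotone. Hence

$$\mu G=\bigwedge\{x\text{ monotone}\mid G\,x\le x\},\qquad \nu G=\bigvee\{x\text{ monotone}\mid x\le G\,x\}$$

are the least and greatest fixpoints of a monotone $G$. The operators $\mu$ and $\nu$ are themselves monotone.

A *fixpoint-free formula* is built from atoms, numeric terms and variables by $\wedge$, $\vee$, abstraction and application. Its value $\varphi[\rho]$ is monotone in the valuation $\rho$. We present an *HFL formula* as a hierarchical equation system (HES)

$$\Phi=(f_1=_{\alpha_1}\varphi_1;\ \dots;\ f_n=_{\alpha_n}\varphi_n,\ \ \varphi_0),$$

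where $\alpha_i\in\{\mu,\nu\}$, all $\varphi_i$ are fixpoint-free, and $\varphi_0$ has type $\bullet$. A partial valuation $\tilde d=d_1\dots d_{i-1}$ is completed to a valuation $\mathrm{sol}_i(\tilde d)$ of all the $f_j$ by downward recursion. The map $\mathrm{sol}_{n+1}$ is the identity, and

$$G_i^{\tilde d}=\lambda y.\,\varphi_i[\mathrm{sol}_{i+1}(\tilde d,y)],\qquad \mathrm{sol}_i(\tilde d)=\mathrm{sol}_{i+1}(\tilde d,\ \alpha_iG_i^{\tilde d}).$$

We identify $\Phi$ with the proposition $\varphi_0[\mathrm{sol}_1()]$.

The *dual* $\overline\Phi$ negates the atoms, and exchanges $\wedge$ with $\vee$ and $\mu$ with $\nu$. The usual De Morgan argument [12] gives $\vdash_c\overline\Phi\leftrightarrow\neg\Phi$.

**Definition 1.** An HFL formula is *conjunctive* if the left disjunct of each of its disjunctions is an atom.

As in [10], $p\Rightarrow\varphi$ abbreviates $\neg p\vee\varphi$. The formulas of [10] for non-reachability, must-reachability and call-sequence analysis are therefore conjunctive. Those for trace properties contain modalities $\langle a\rangle$ over a finite deterministic system. We read them by passing the state $q$ as an extra argument: $\langle a\rangle\varphi$ holds at $q$ if $\delta(q,a)$ is defined and $\varphi$ holds there. The result is again conjunctive.

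## 3 Warming Up

**Example 1.** With $f\,x=_\mu p(x)\vee f(x+1)$, the conjunctive formula $f\,0$ is equivalent to $\exists x.\,p(x)$. Its stability under double negation is Markov's principle. So the double-negation translation alone does not answer our question.

**Example 2.** For primitive recursive $R$, the statement $\mathrm{WF}(R)$ is equivalent in HAH to the conjunctive formula $\mathit{All}\ A\ 0$, where

$$\mathit{All}\ k\ x=_\nu k\,x\wedge \mathit{All}\ k\ (x+1);\qquad A\,x=_\mu \mathit{All}\ (\lambda y.\,R(y,x)\Rightarrow A\,y)\ 0 .$$

**Example 3.** Let $p,q$ be primitive recursive. Let $p'(m)$ be $p(m)\wedge\forall j<m.\,\neg q(j)$, and let $q'(m)$ be $q(m)\wedge\forall j\le m.\,\neg p(j)$. These cannot both have witnesses. Consider the non-deterministic program $A\,0\ \Box\ B\,0$, where

$$\begin{aligned}A\,m&=\mathbf{if}\ p'(m)\ \mathbf{then}\ (\mathbf{event}\ \mathtt{end};())\ \mathbf{else}\ A\,(m+1),\\ B\,m&=\mathbf{if}\ q'(m)\ \mathbf{then}\ (\mathbf{event}\ \mathtt{end};())\ \mathbf{else}\ B\,(m+1).\end{aligned}$$

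Let $N_{p,q}$ be the dual of its must-reachability formula. It is also the dual of its call-sequence formula when all priorities are 1. It says that the program may diverge, and HAH proves it equivalent to

$$(\forall m.\,\neg p'(m))\ \vee\ (\forall m.\,\neg q'(m)).$$

PAH proves $N_{p,q}$. An intuitionistic proof would have to say which branch diverges.

## 4 Evaluation Games

Fix $\Phi$ and values for its parameters. A *history* is a word $h\in\{0,1\}^*$ generated by the rules below. Its *position* $t_h$ is a closed fixpoint-free term of type $\bullet$, in which the $f_j$ are treated as constants. Each occurrence of $f_j$ carries a label, which is a history or the special mark $\star$. We write $\varphi^c$ for $\varphi$ with every $f_j$ labelled $c$.

- The empty word is a history, and $t_\epsilon=\varphi_0^\star$.
- If $t_h$ is $u_0\wedge u_1$ or $u_0\vee u_1$, the successors of $h$ are $h0$ and $h1$, with $t_{hb}=u_b$.
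- If $t_h=(\lambda x.u)\,v\,\tilde w$, the only successor is $h0$, with $t_{h0}=([v/x]u)\,\tilde w$.
- If $t_h=f_i^c\,\tilde w$, the only successor is $h0$, with $t_{h0}=\varphi_i^h\,\tilde w$. We then say that $h$ is a *call* of *index* $i$, and a *child* of $c$.
- If $t_h$ is an atom, $h$ has no successor.

A *call sequence* is a sequence of calls in which each is a child of the preceding one. The child relation corresponds to the recursive-call relation of [10, Section 7.1]. For calls $c,c'$ of index $i$, write $c'\prec_i c$ if a call sequence with at least one step leads from $c$ to $c'$, and all its intermediate calls have index greater than $i$. All these notions are primitive recursive.

**Definition 2.** A set $W$ of histories is *winning* if:

- **(W1)** $\epsilon\in W$.
- **(W2)** Let $h\in W$. If $t_h$ is an atom, it is true. If $t_h$ is a disjunction, then $h0\in W$ or $h1\in W$. Otherwise all successors of $h$ are in $W$.
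- **(W3)** If $\alpha_i=\mu$, then $\prec_i$ is well-founded on $W$.

Let $e$ be a Turing machine that receives the parameters and a history. Let $W_e$ consist of the histories whose choice at every disjunction is the output of $e$ there. We write $\mathrm{Win}(\Phi,e)$ for "$W_e$ is winning".

Classically, (W3) for $W_e$ is the parity condition: on every infinite call sequence, the least index occurring infinitely often belongs to a $\nu$-equation. Since $W_e$ is $\Sigma^0_1$, Lemma 1 shows that $\mathrm{Win}(\Phi,e)$ is a well-foundedness statement.

For a conjunctive formula, let $e_0$ be the program that picks the left disjunct exactly when that atom is true.

**Theorem 1.** *Let $\Phi$ be an HFL formula.*

*(a) HAH proves that if a winning set exists, then $\Phi$ holds.*

*(b) PAH proves the converse. If $\Phi$ is conjunctive, then $\Phi\vdash_c\mathrm{Win}(\Phi,e_0)$.*

For (a), we assign a monotone predicate to each term, recording how the term is used in $W$. We then bound these predicates by nested induction and co-induction. Part (b) is a signature argument. See Appendix A.

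## 5 Conjunctive Formulas

From now on $\Gamma$ is a finite set of HFL formulas.

**Theorem 2.** *If $A$ is a well-foundedness statement and $\Gamma\vdash_c A$, then $\Gamma\vdash_i A$.*

Inside HAH we build a model of PAH in which every true HFL formula holds, and from which $A$ can be read back. See Appendix B.

**Theorem 3.** *If $\Psi$ is conjunctive and $\Gamma\vdash_c\Psi$, then $\Gamma\vdash_i\Psi$.*

*Proof.* Theorem 1(b) gives $\Gamma\vdash_c\mathrm{Win}(\Psi,e_0)$. Theorem 2 gives $\Gamma\vdash_i\mathrm{Win}(\Psi,e_0)$. Now apply Theorem 1(a). ∎

The transformation of proofs is effective and does not normalize the given proof. Taking $\Gamma=\{\Psi\}$ in the same argument gives a constructive form of the call-sequence theorem [10, Theorem 4].

**Corollary 1.** *If $\Psi$ is conjunctive, then $\vdash_i\Psi\leftrightarrow\mathrm{Win}(\Psi,e_0)$. In particular, $\Psi$ is a well-foundedness statement.*

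*Remark.* By Theorem 1, every HFL formula is equivalent in PAH to a formula of second-order arithmetic. Gandy's interpretation of extensionality [8] leaves such formulas unchanged up to equivalence. So the classical proof in Theorem 3 may also use extensionality.

## 6 Arbitrary Formulas

With unrestricted disjunctions, an intuitionistic proof must supply a program that resolves them. The next theorem says that this is the only extra obligation: the program may be verified classically.

**Theorem 4.** *Let $\Phi$ be any HFL formula, and let the members of $\Gamma$ be conjunctive. Then $\Gamma\vdash_i\Phi$ if and only if there is a program $e$ such that $\Gamma\vdash_c\mathrm{Win}(\Phi,e)$.*

The "if" direction follows from Theorems 2 and 1(a), and holds for arbitrary $\Gamma$. For the converse, we extract a realizer from the proof and convert it into one that can be read directly as a strategy. See Appendix C.

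**Corollary 2.** *A closed HFL formula is provable in HAH from true closed conjunctive formulas if and only if some program wins its game. The set of such formulas is $\Pi^1_1$-complete.*

*Proof.* "Only if" follows from Theorem 4 and the soundness of PAH. Conversely, a true statement $\mathrm{Win}(\Phi,e)$ is equivalent to a true conjunctive formula by Example 2, and it implies $\Phi$. The condition $\exists e.\,\mathrm{Win}(\Phi,e)$ is $\Pi^1_1$. Hardness follows from Example 2. ∎

The set of all true closed formulas is not $\Pi^1_1$, because duality makes it $\Sigma^1_1$-hard as well. The conclusion of [10] considers the worry that HFL is harder than the verification problems it encodes. Corollary 2 bounds the part of HFL accessible to intuitionistic proof, even with all true well-foundedness statements as axioms. That part stays at $\Pi^1_1$, whatever the order and alternation depth.

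## 7 Formulas with One Kind of Fixpoint

LLPO is the following scheme, for primitive recursive $p,q$ with parameters:

$$\neg(\exists m.\,p(m)\ \wedge\ \exists m.\,q(m))\ \to\ (\forall m.\,\neg p(m))\vee(\forall m.\,\neg q(m)).$$

**Theorem 5.**

*(a) If $\Phi$ has no $\nu$-equations and $\Gamma\vdash_c\Phi$, then $\Gamma\vdash_i\Phi$.*

*(b) If $\Phi$ has no $\mu$-equations, then $\Gamma\vdash_c\Phi$ if and only if $\Gamma,\mathrm{LLPO}\vdash_i\Phi$.*

*(c) In HAH, the classically provable formula $N_{p,q}$ implies the instance of LLPO for $p,q$. For some $p,q$ with one parameter, HAH does not prove $N_{p,q}$.*

See Appendix D. The table in Section 1 follows from Theorems 3 and 5, since the formulas for may-reachability and for the violation of a trace property have no $\nu$-equations.

## 8 Related Work

Friedman [7] proved conservativity of classical over intuitionistic theories for $\Pi^0_2$ sentences. Theorem 5(a) is in this tradition. Translations of this kind for first-order arithmetic with fixpoints are given by Tupailo [18] and by Curzi and Das [6].

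Berardi [1] went beyond arithmetical conclusions. His theorem is essentially the case of Theorem 2 in which the hypotheses are well-foundedness statements too. With empty $\Gamma$, it could replace Theorem 2 in our arguments. We add arbitrary HFL hypotheses, conjunctive conclusions with nested higher-order fixpoints, and the characterization of provability for all formulas. Our model is a standard orthogonality construction, as in Krivine's classical realizability [11]. The use of forcing to recover inductive definitions from classical proofs goes back to Buchholz [5]. Berardi and Tatsuta [2] give direct intuitionistic proofs of particular termination principles.

Classical operational and game semantics for HFL were studied by Bruse [4], in [10], and by Watanabe et al. [19]. We do not claim the classical content of Theorem 1 as new. Its part (b) uses the signatures of Streett and Emerson [15]. The predicates in part (a) are modelled on those extracted from reduction sequences in [9, 10]. The new point is that the argument goes through in HAH, without ordinals, complete primes or determinacy. Pacheco [13] studies games for a constructive modal $\mu$-calculus over Kripke models, which is a different question.

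Santocanale [14] identifies the elements of nested initial algebras and final coalgebras with winning strategies in parity games. Berger and Tsuiki [3] extract programs from intuitionistic proofs with first-order strictly positive fixpoints. The "only if" direction of Theorem 4 applies these ideas to impredicatively defined fixpoints at higher types. Tsukada [17] compares the classical hardness of verification logics with that of the verification problems themselves. Corollary 2 is a constructive counterpart.

## 9 Conclusion

Within higher-order arithmetic, the formulas that [10] generates for safety, termination and linear-time correctness never need excluded middle. Any classical proof of one yields an axiom-free Coq proof. For other HFL formulas, intuitionistic provability amounts to having a computable strategy that is classically provably winning.

Two questions remain. We have not treated proofs that use the full type theory of Coq. We also have no characterization of $\Gamma\vdash_i\Phi$ when both sides are arbitrary.

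# Appendix

Inductions on types, on subformulas of $\Phi$ and on indices of equations are performed outside the formal theories. Labelled terms and histories are coded by numbers.

## A Proofs for Section 4

### A.1 From Winning Sets to Truth

We work in HAH, with a winning set $W$. In this subsection, "call" and "child" refer only to members of $W$.

For a closed labelled term $u$, define $\lfloor u\rfloor$ by induction on its type. At type $\mathtt{nat}$ it is the value of $u$. At a type $\tilde\sigma\to\bullet$, put

$$\lfloor u\rfloor\,\tilde z\ :=\ \exists\tilde v.\ \lfloor\tilde v\rfloor\le\tilde z\ \wedge\ \exists h\in W.\ t_h=u\,\tilde v .$$

Here $\tilde v$ ranges over closed labelled terms of types $\tilde\sigma$. By transitivity, $\lfloor u\rfloor$ is monotone. The definition also gives $\lfloor u\,v\rfloor\le\lfloor u\rfloor\,\lfloor v\rfloor$.

**Lemma 2.** *Let $\psi$ be a subterm of some $\varphi_i$, let $c$ be a label, and let $\theta$ substitute closed labelled terms for the free $\lambda$-variables of $\psi$. Let $\rho$ be a monotone valuation with $\lfloor\theta x\rfloor\le\rho(x)$ for those variables and $\lfloor f_j^c\rfloor\le\rho(f_j)$ for all $j$. Then $\lfloor\theta\psi^c\rfloor\le\psi[\rho]$.*

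*Proof.* By induction on $\psi$.

- For variables, the $f_j$ and numeric terms, use the assumptions.
- For an application, use $\lfloor u\,v\rfloor\le\lfloor u\rfloor\lfloor v\rfloor$, the induction hypothesis and monotonicity.
- For an atom, conjunction or disjunction, $\lfloor\theta\psi^c\rfloor$ says that $\theta\psi^c$ is the position of some $h\in W$. Apply (W2) and the induction hypothesis.
- Let $\psi=\lambda x.\psi'$. Suppose that $\lfloor\theta\psi^c\rfloor\,z\,\tilde z$ holds for monotone arguments, with witnesses $v,\tilde v,h$. Put $\theta'=\theta[x\mapsto v]$. Then $h0\in W$ has position $(\theta'\psi'^c)\,\tilde v$, so $\lfloor\theta'\psi'^c\rfloor\,\tilde z$ holds. The induction hypothesis for $\theta'$ and $\rho[x\mapsto z]$ gives $\psi[\rho]\,z\,\tilde z$. ∎

For a call $c$ of index $i$, put $x_c=\lfloor\varphi_i^c\rfloor$. Give $\star$ the index 0, and put $x_\star=\lfloor\varphi_0^\star\rfloor$. A call $c$ of index $j$ is *bounded* by a partial or total valuation $\tilde d$ if $x_c\le d_j$.

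**Lemma 3.** *Let $c$ be a call or $\star$, of index $i$. If all children of $c$ are bounded by a monotone total valuation $\rho$, then $x_c\le\varphi_i[\rho]$.*

*Proof.* Suppose that $\lfloor f_j^c\rfloor\,\tilde z$ holds, with witnesses $\tilde v,h$. Then $h$ is a child of $c$ of index $j$, and $h0\in W$ has position $\varphi_j^h\,\tilde v$. So $x_h\,\tilde z$ holds, and hence $\rho(f_j)\,\tilde z$. Thus $\lfloor f_j^c\rfloor\le\rho(f_j)$, and Lemma 2 applies. ∎

**Lemma 4.** *Let $1\le i\le n+1$, and let $\tilde d=d_1\dots d_{i-1}$ be monotone. Let $C$ be a set of calls of index at least $i$. Suppose that each child of a member of $C$ either belongs to $C$, or has index less than $i$ and is bounded by $\tilde d$. Then every member of $C$ is bounded by $\mathrm{sol}_i(\tilde d)$.*

*Proof.* By downward induction on $i$. If $i=n+1$, then $C$ is empty. Otherwise put $G=G_i^{\tilde d}$, and let $C^{=}$ consist of the members of $C$ of index $i$. We first show:

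$(*)$ If $c\in C^=$, $y$ is monotone, and $x_{c'}\le y$ for all $c'\in C^=$ with $c'\prec_i c$, then $x_c\le G\,y$.

Let $C_c$ consist of the calls reached from $c$, in at least one step, by a call sequence whose members after $c$ all have index greater than $i$. By induction on the length of the sequence, $C_c\subseteq C$. Consider a child $c'$ of $c$ or of a member of $C_c$. There are three decidable cases.

- Its index exceeds $i$. Then $c'\in C_c$.
- Its index is $i$. Then $c'\in C^=$ and $c'\prec_i c$, so $x_{c'}\le y$.
- Its index is less than $i$. Then it is bounded by $\tilde d$.

So the induction hypothesis applies to $(\tilde d,y)$ and $C_c$. Consequently all children of $c$ are bounded by $\mathrm{sol}_{i+1}(\tilde d,y)$, and Lemma 3 gives $(*)$.

If $\alpha_i=\mu$, use induction along $\prec_i$, which (W3) permits. By $(*)$ with $y=\mu G$, we get $x_c\le G(\mu G)\le\mu G$ for all $c\in C^=$.

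If $\alpha_i=\nu$, put $y=\bigvee_{c\in C^=}x_c$. Then $(*)$ gives $y\le G\,y$, so $y\le\nu G$.

In both cases $x_c\le\alpha_iG$ for all $c\in C^=$. To finish, apply the induction hypothesis to $(\tilde d,\alpha_iG)$ and the members of $C$ of index greater than $i$. ∎

*Proof of Theorem 1(a).* Apply Lemma 4 with $i=1$ to the set of all calls. Lemma 3 then gives $x_\star\le\varphi_0[\mathrm{sol}_1()]$. By (W1), $x_\star$ is true. ∎

### A.2 From Truth to Winning Sets

We work in PAH, and prove a lemma that also serves in Appendix C. A *structure* consists of a set $S$, maps $\pi_0,\pi_1:S\to S$, subsets $S_0,S_1\subseteq S$, and domains $D_\sigma$ with $D_{\mathtt{nat}}=\mathbb N$ and $D_\bullet=\mathcal P(S)$. A true atom denotes $S$, a false atom denotes $\emptyset$, and

$$\begin{aligned}A_0\wedge A_1&=\{s\mid \pi_0s\in A_0\text{ and }\pi_1s\in A_1\},\\ A_0\vee A_1&=\{s\mid s\in S_b\text{ and }\pi_1s\in A_b\text{ for some }b\in\{0,1\}\}.\end{aligned}$$

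We need only two structures.

- In the *two-valued structure*, $S=S_0=S_1$ is a singleton. The domain $D_\tau$ consists of the monotone elements, identified when each is below the other.
- In the *realizability structure*, $S$ is the set of closed untyped $\lambda$-terms modulo $\beta$. The $\pi_b$ are the pair projections, and $S_b=\{s\mid\pi_0s=\underline b\}$, where $\underline b$ is a Church numeral. The domain $D_{\sigma\to\tau}$ consists of all functions from $D_\sigma$ to $D_\tau$. Inside PAH, this means the hereditarily extensional functions, up to extensional equality.

For $G\in D_{\tau\to\tau}$ define, with pointwise unions and intersections,

$$X_G^\beta=\bigcup_{\gamma<\beta}G(X_G^\gamma),\qquad Y_G^\beta=\bigcap_{\gamma<\beta}G(Y_G^\gamma).$$

Whether or not $G$ preserves inclusion, the first sequence increases and the second decreases. Each is constant once it repeats a value. So there is an ordinal $\kappa$ from which all these sequences are constant, for the types of all the $f_i$. Hartogs's construction supplies a long enough well-order in PAH, without choice.

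Put $\mu^*G=X_G^\kappa$ and $\nu^*G=Y_G^\kappa$. Then

$$G(\mu^*G)\subseteq\mu^*G,\qquad \nu^*G\subseteq G(\nu^*G).\tag{1}$$

Let $\Phi^*$ be $\Phi$ with $\mu^*,\nu^*$ in place of $\mu,\nu$.

Given $s\in S$, attach an element $s_h$ to each history. Put $s_\epsilon=s$. Put $s_{hb}=\pi_bs_h$ at a conjunction, $s_{hb}=\pi_1s_h$ at a disjunction, and $s_{h0}=s_h$ otherwise.

**Lemma 5.** *In either structure, suppose that $s\in\Phi^*$. Then there is a prefix-closed winning set $W$ that contains exactly one successor $hb$ of each disjunction $h\in W$. This successor satisfies $s_h\in S_b$. Moreover, $b=0$ whenever $s_h\in S_0$ and the left disjunct is a true atom.*

*Proof.* In this proof, $G_i$ and $\mathrm{sol}_i$ are formed with the starred operators. A *signature* is a tuple $\xi$ of $n$ ordinals, each at most $\kappa$. Define a valuation $d^\xi$ from left to right. With $G=G_i^{d_1^\xi\dots d_{i-1}^\xi}$, put $d_i^\xi=X_G^{\xi_i}$ if $\alpha_i=\mu$, and $d_i^\xi=\nu^*G$ otherwise.

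Suppose that $r\in d_i^\xi\,\tilde z$. By the definition of $X_G^{\xi_i}$, or by (1), there is a signature $\zeta$ such that

$$r\in\varphi_i[d^\zeta]\,\tilde z,\qquad \zeta_j=\xi_j\text{ for }j<i,\qquad \zeta_i<\xi_i\text{ if }\alpha_i=\mu.\tag{2}$$

Indeed, taking $\zeta_j=\kappa$ for $j>i$ makes $\varphi_i[d^\zeta]=G(d_i^\zeta)$.

We build $W$ by recursion on the length of histories, assigning a signature $\xi(c)$ to each call $c\in W$. Put $\xi(\star)=(\kappa,\dots,\kappa)$. We maintain the invariant that $s_h$ belongs to the value of $t_h$, where $f_j^c$ denotes $d_j^{\xi(c)}$. These values are definable in PAH, because the subterms of positions have only finitely many types. The invariant holds at $\epsilon$ by assumption.

- At an atom, the invariant says that the atom is true.
- At a conjunction or a $\beta$-redex, all successors inherit the invariant.
- At a disjunction, take the least $b$ such that $s_h\in S_b$ and $hb$ satisfies the invariant.
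- At a call $h$ with $t_h=f_i^c\,\tilde w$, let $\xi(h)$ be the lexicographically least $\zeta$ satisfying (2) for $\xi(c)$, $s_h$ and the values of $\tilde w$.

This gives (W1), (W2) and the claims about disjunctions.

For (W3), let $\alpha_i=\mu$ and $c'\prec_ic$ in $W$. By (2), the intermediate calls leave coordinate $i$ of the signature unchanged, and $c'$ decreases it. So $\xi(c')_i<\xi(c)_i$. ∎

*Proof of Theorem 1(b).* In the two-valued structure, $\mu^*$ and $\nu^*$ are the least and greatest fixpoint operators. So $\Phi$ is equivalent to $\Phi^*$, and Lemma 5 gives a winning set $W$.

If $\Phi$ is conjunctive, $W$ picks every left disjunct that is true. By (W2) it picks none that is false. Hence $W=W_{e_0}$. ∎

## B Proofs for Section 5

Let $A$ be $\mathrm{WF}(R)$, with $R$ primitive recursive. Let $T$ be the set of finite $R$-descending sequences. Let $<$ be its Kleene–Brouwer order: $k<l$ if $k$ properly extends $l$, or is smaller at the first place where they differ. This is a primitive recursive linear order on $T$.

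It is standard that $\mathrm{WF}(R)\vdash_c\mathrm{WF}(<)$. Conversely $\mathrm{WF}(<)\vdash_i\mathrm{WF}(R)$, since $<$-induction shows that the last entry of every nonempty sequence in $T$ is $R$-accessible. So it suffices to treat $\mathrm{WF}(<)$.

We work in HAH and write $\mathrm{Acc}$ for $\mathrm{Acc}_<$. This predicate is downward closed.

### B.1 A Model of PAH

Interpret $\mathtt{nat}$ as itself, $\bullet$ as the type of subsets of $T$, and function types as function types. Read $\wedge,\vee,\exists$ through their usual second-order definitions from $\to$ and $\forall$. Write $\|B\|\subseteq T$ for the value of a proposition $B$. For $k\in T$, put

$$k\Vdash B\quad\text{iff}\quad \mathrm{Acc}(\min(k,l))\text{ for all }l\in\|B\|.$$

A true atom has value $\emptyset$, a false atom has value $T$, and

$$\|B\to C\|=\{\min(k,l)\mid k\Vdash B,\ l\in\|C\|\},\qquad \|\forall x.B\|=\bigcup_x\|B\|.$$

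Write $\models B$ if every $k\in T$ forces $B$.

**Lemma 6.** *If $B_1,\dots,B_m\vdash_cC$, then HAH proves that $\models B_1,\dots,\models B_m$ together imply $\models C$, for all values of the free variables.*

*Proof.* The definitions give the following facts.

- Forcing is downward closed, and an accessible $k$ forces everything.
- $k$ forces an atom if and only if the atom is true or $\mathrm{Acc}(k)$ holds.
- $k\Vdash B\to C$ if and only if $\min(k,l)\Vdash C$ for all $l\Vdash B$. Equivalently, every $l\le k$ that forces $B$ forces $C$.
- $k\Vdash\forall x.B$ if and only if $k$ forces every instance.

These are the clauses of a Kripke model with constant domains and exploding nodes, so the intuitionistic rules are sound. The quantifier-free axioms and the equality rule are forced because atoms are decidable. The induction axiom is forced by induction.

It remains to force $\neg\neg B\to B$. Each $l\in\|B\|$ forces $\neg B$, since $\min(l,l')$ is accessible whenever $l'\Vdash B$. So if $k\Vdash\neg\neg B$, then $\min(k,l)$ is accessible for every $l\in\|B\|$. That is, $k\Vdash B$. ∎

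**Lemma 7.** *If $\models\mathrm{WF}(<)$, then $\mathrm{WF}(<)$.*

*Proof.* Let $K$ be the predicate of the model with $\|K\,l\|=\{l\}\cap T$. For $l\in T$, we have $k\Vdash K\,l$ exactly when $\min(k,l)$ is accessible. For $l\notin T$, every $k$ forces $K\,l$.

Suppose that $l\in T$ and $k\Vdash\forall l'.\,l'<l\to K\,l'$. Take any $l'<\min(k,l)$. Then $k\Vdash K\,l'$, so $l'=\min(k,l')$ is accessible. Hence $\min(k,l)$ is accessible, that is, $k\Vdash K\,l$.

Thus the premise of induction for $K$ holds in the model, and the assumption gives $\models K\,l$ for all $l$. In particular $l\Vdash K\,l$ for $l\in T$, which means $\mathrm{Acc}(l)$. Numbers outside $T$ have no predecessors. ∎

### B.2 Preservation of HFL Formulas

**Lemma 8.** *For every HFL formula $\Phi$, HAH proves that $\Phi$ implies $\models\Phi$.*

*Proof.* For elements of the model, write $X\sqsubseteq Y$ if $\models X\le Y$. In this proof, capital letters range over elements of the model with $X\sqsubseteq X$, and small letters over ordinary monotone elements.

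Any family $\mathcal X$ of such elements of the model has a greatest lower bound for $\sqsubseteq$. To see this, let $\bigwedge\mathcal X$ be the pointwise union of their values. Then $k$ forces $(\bigwedge\mathcal X)\,\tilde Z$ exactly when it forces $X\,\tilde Z$ for all $X\in\mathcal X$. Now $Y\le X$ unfolds to quantifiers and premises that mention neither $Y$ nor $X$, followed by $Y\,\tilde Z\to X\,\tilde Z'$. It follows that $\bigwedge\mathcal X$ is below every member of $\mathcal X$, and above every lower bound, including itself.

Define a logical relation $\sim$. At $\mathtt{nat}$ it is equality. At $\bullet$, $x\sim X$ means that $x$ implies $\models X$. At function types, $x\sim X$ means that $x\,z\sim X\,Z$ whenever $z\sim Z$. Applying both sides to all their arguments shows:

- $x'\le x\sim X\sqsubseteq X'$ implies $x'\sim X'$;
- $\sim$ is closed under joins on the left and under meets on the right.

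Hence each $X$ has a greatest related element $X^\flat$, and each $x$ has a least related element $x^\sharp$.

Let $g\sim G$ at type $\tau\to\tau$. By Lemma 6, the fixpoint laws hold in the model.

Put $y=(\mu G)^\flat$. Then $g\,y\sim G(\mu G)\sqsubseteq\mu G$, so $g\,y\le y$. Thus $\mu g\le y$, and $\mu g\sim\mu G$.

Put $Y=(\nu g)^\sharp$. Then $\nu g\le g(\nu g)\sim G\,Y$, so $Y\sqsubseteq G\,Y$. Thus $Y\sqsubseteq\nu G$, and $\nu g\sim\nu G$.

So $\mu$ and $\nu$ are related to their interpretations. The same holds for atoms, and for $\wedge$ and $\vee$ by their introduction rules. Abstraction and application preserve $\sim$. Hence $\Phi$ is related to its interpretation, which is the claim. ∎

*Proof of Theorem 2.* Suppose that $\Gamma\vdash_c\mathrm{WF}(<)$, and assume $\Gamma$ in HAH. By Lemma 8, the members of $\Gamma$ hold in the model. By Lemma 6, so does $\mathrm{WF}(<)$. Lemma 7 gives $\mathrm{WF}(<)$. ∎

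## C Proofs for Section 6

Extend the realizability structure to all propositions. Put

$$\begin{aligned}A\to B&=\{r\mid r\,s\in B\text{ for all }s\in A\},\\ \forall m^{\mathtt{nat}}.A&=\{r\mid r\,\underline m\in A(m)\text{ for all }m\},\\ \exists m^{\mathtt{nat}}.A&=\{r\mid \pi_0r=\underline m\text{ and }\pi_1r\in A(m)\text{ for some }m\}.\end{aligned}$$

At all other types, $\forall$ is intersection and $\exists$ is union. We say that $r$ *realizes* $A$ if $r\in A$.

We use the standard soundness theorem for realizability (see [16]), in the following form. From an HAH proof of a closed proposition $A$ one obtains a closed term $r$ such that PAH proves $r\in A$. Here $r$ is the proof term, with higher-type quantifiers erased and induction read as primitive recursion.

A realizer of $\Phi$ need not look like a strategy, because $\mu$ and $\nu$ are defined by quantification. The next lemma removes this difficulty.

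**Lemma 9.** *There is a term that, provably in PAH, realizes the universal closure of $\Phi\to\Phi^*$.*

*Proof.* We realize three statements, at the type of each $f_i$:

- **(A1)** $\mu^*\le\mu^*$ and $\nu^*\le\nu^*$;
- **(A2)** $\forall G\,\tilde z.\ G(\mu^*G)\,\tilde z\to\mu^*G\,\tilde z$;
- **(A3)** $\forall G\,Z.\ G\le G\to Z\le Z\to Z\le G\,Z\to Z\le\nu^*G$.

We use the following uniformity property. If one term realizes $Z_\gamma\le Z'_\gamma$ for all $\gamma<\beta$, then it realizes $\bigcup Z_\gamma\le\bigcup Z'_\gamma$ and $\bigcap Z_\gamma\le\bigcap Z'_\gamma$. Likewise, if it realizes every $Z\le Z'_\gamma$, then it realizes $Z\le\bigcap Z'_\gamma$. This holds because the two sides of $\le$ occur only in the final implication of its unfolding. It includes the case $\beta=0$, since application of $\lambda$-terms is total.

For (A1), use a fixpoint combinator to obtain a term $M$ with

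$$M\,a\,b\,c=c\,(M\,a\,a\,a)\,(M\,b\,b\,b)\,(M\,a\,b\,c).$$

We claim that if $a,b,c$ realize $G\le G$, $G'\le G'$ and $G\le G'$ respectively, then $M\,a\,b\,c$ realizes $X_G^\beta\le X_{G'}^\beta$. We argue by induction on $\beta$, for all $G,G',a,b,c$ simultaneously.

For $\gamma<\beta$, the three arguments of $c$ realize $X_G^\gamma\le X_G^\gamma$, $X_{G'}^\gamma\le X_{G'}^\gamma$ and $X_G^\gamma\le X_{G'}^\gamma$. So $M\,a\,b\,c$ realizes $G(X_G^\gamma)\le G'(X_{G'}^\gamma)$, and uniformity proves the claim. The same proof works for $Y^\beta$. Taking $\beta=\kappa$ shows that $M$ realizes both parts of (A1).

By (1), statement (A2) is realized by the term that discards the numeric arguments and returns the identity.

For (A3), let $a,z,c$ realize its three premises, and let $\mathit{tr}$ realize transitivity of $\le$. Use a fixpoint combinator to obtain, uniformly in $a,z,c$, a term $k$ with

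$$k=\mathit{tr}\ c\ \big(a\,z\,(M\,a\,a\,a)\,k\big).$$

If $k$ realizes $Z\le Y_G^\gamma$, then the last argument realizes $G\,Z\le G(Y_G^\gamma)$, so $k$ realizes $Z\le G(Y_G^\gamma)$. By induction and uniformity, $k$ realizes $Z\le Y_G^\beta$ for every $\beta$. This gives (A3).

Finally, treat $\mu^*$ and $\nu^*$ as variables and reason in HAH from (A1)–(A3). Let $G\le G'$ be monotone. By (A1) and (A2), $\mu^*G'$ is a monotone pre-fixed point of $G$, so $\mu G\le\mu^*G'$. Since $\nu G\le G'(\nu G)$, (A3) gives $\nu G\le\nu^*G'$. Thus $\mu\le\mu^*$ and $\nu\le\nu^*$.

The proposition $\Phi$ is a fixpoint-free expression in these operators, so monotonicity gives $\Phi\to\Phi^*$. Soundness of realizability completes the proof. ∎

*Proof of Theorem 4.* It remains to prove the "only if" direction. Suppose that $\Gamma\vdash_i\Phi$. By Corollary 1 and Lemma 1, the conjunction of $\Gamma$ is equivalent in HAH to $\mathrm{WF}(R)$ for some primitive recursive $R$.

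Choose a term $w$ with $w\,x\,p=p\,x\,(\lambda y.\lambda z.\,w\,y\,p)$. If $\mathrm{WF}(R)$ holds, then $R$-induction on $m$ shows that $w\,\underline m$ realizes $\mathrm{Acc}_R(m)$. So $w$ realizes $\mathrm{WF}(R)$.

By soundness and Lemma 9, there is therefore a term $r$ such that PAH proves from $\Gamma$ that $s=r\,\underline{\tilde m}$ belongs to $\Phi^*$, where $\tilde m$ are the parameters.

Let $e$ be the program that, given $\tilde m$ and $h$, computes $s_h$ and searches for a $\beta$-conversion of $\pi_0s_h$ to $\underline0$ or $\underline1$. It outputs the bit that it finds. By the Church–Rosser theorem, $S_0$ and $S_1$ are disjoint. Hence the winning set of Lemma 5 is exactly $W_e$, and $\Gamma\vdash_c\mathrm{Win}(\Phi,e)$. ∎

## D Proofs for Section 7

Define a primitive recursive predicate $\mathrm{Safe}_\Phi(h,m)$, which says that false atoms can be avoided for $m$ steps from $h$.

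- If $t_h$ is an atom, it holds exactly when that atom is true.
- Otherwise it holds for $m=0$.
- At a disjunction, it holds for $m+1$ when some successor satisfies it for $m$.
- At the remaining positions, it holds for $m+1$ when all successors satisfy it for $m$.

This predicate is antitone in $m$.

*Proof of Theorem 5(b).* By induction on $m$, every member of a winning set satisfies $\mathrm{Safe}_\Phi(h,m)$ for all $m$. So $\Gamma\vdash_c\Phi$ gives $\Gamma\vdash_c\forall m.\,\mathrm{Safe}_\Phi(\epsilon,m)$, by Theorem 1(b). By Lemma 1 and Theorem 2, the same holds with $\vdash_i$.

Now assume LLPO and $\forall m.\,\mathrm{Safe}_\Phi(\epsilon,m)$, and put $W=\{h\mid\forall m.\,\mathrm{Safe}_\Phi(h,m)\}$. Condition (W1) holds and (W3) is vacuous.

The only nontrivial case of (W2) is a disjunction $h\in W$. Its successors cannot both fail to be safe, for then by antitonicity they would fail for a common $m$. So LLPO gives $h0\in W$ or $h1\in W$. Theorem 1(a) now yields $\Phi$.

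The converse holds because PAH proves LLPO. ∎

*Proof of Theorem 5(a).* The dual $\overline\Phi$ has no $\mu$-equations, and it has the same histories as $\Phi$. By the preceding proof, PAH derives $\overline\Phi$ from $\forall m.\,\mathrm{Safe}_{\overline\Phi}(\epsilon,m)$. So $\Gamma\vdash_c\Phi$ gives

$$\Gamma\vdash_c\exists m.\,\neg\mathrm{Safe}_{\overline\Phi}(\epsilon,m).$$

By Lemma 1 and Theorem 2, this holds intuitionistically. Given such an $m$, put

$$W=\{h\mid |h|\le m\text{ and }\neg\mathrm{Safe}_{\overline\Phi}(h,m-|h|)\}.$$

This decidable set satisfies (W1) and (W2) for $\Phi$, by the definition of $\mathrm{Safe}$. It satisfies (W3) because $c'\prec_ic$ implies $|c'|>|c|$. Theorem 1(a) yields $\Phi$. ∎

*Proof of Theorem 5(c).* Under the premise of LLPO, the predicates $p'$ and $q'$ of Example 3 are equivalent to $p$ and $q$. So $N_{p,q}$ gives the conclusion of LLPO.

Now choose $p,q$ so that $P=\{x\mid\exists m.\,p(x,m)\}$ and $Q=\{x\mid\exists m.\,q(x,m)\}$ are disjoint and computably inseparable. If HAH proved $N_{p,q}$, then by Theorem 4 and the soundness of PAH, one program would win its game for every $x$.

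At the initial disjunction $A\,0\vee B\,0$, that program must halt for every $x$. To avoid a false atom, it must choose $B\,0$ when $x\in P$, and $A\,0$ when $x\in Q$. It would therefore separate $P$ from $Q$, a contradiction. ∎
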